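\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf A short proof of the convergence rates\\[2pt]
for fractional powers of Feller generators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Kolokoltsov and Shishkina estimated the error made when the power of order
$\alpha\in(0,1)$ of a Feller generator is replaced by the same power of an
approximating Feller generator. The generators are assumed to differ by at most
$\omega$ on a dense invariant subspace $B$ of the domain. Bounded, exponential
and polynomial growth of the limit semigroup in the norm of $B$ lead to three
different rates. We give a shorter proof of this theorem. A scalar differential
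inequality places the error of the semigroups below a multiple of
$\min\{1,t/\tau\}$, where $\tau$ is determined by a single value of the growth
bound. One elementary integral then gives all three rates, with explicit
constants. Functions are measured by the larger of the sup-norm and the norm of
$B$, which is the norm of $B$ under the normalization used in the original proof.
Examples show that none of the three rates can be improved in general.

\section{Introduction}

Operator semigroups give a common framework for many fractional derivatives. This
point of view goes back to Bochner \cite{Bochner}, Phillips \cite{Phillips} and
Balakrishnan \cite{Balakrishnan}; see also \cite{Yosida}. If $A$ generates a
strongly continuous contraction semigroup $T_t$ and $0<\alpha<1$, then
Balakrishnan's formula, which we take as the definition, reads
\begin{equation}\label{Bal}
(-A)^\alpha f=\int_0^\infty (f-T_tf)\,\nu(dt),\qquad
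\nu(dt)=\frac{\alpha\,t^{-\alpha-1}}{\Gamma(1-\alpha)}\,dt,\qquad f\in D(A).
\end{equation}
The integral converges absolutely, since $\|f-T_tf\|\le\min\{2\|f\|,t\|Af\|\}$.

In computations $A$ is replaced by a simpler generator $A_h$, for instance a
matrix, and one needs to know how close $(-A_h)^\alpha$ is to $(-A)^\alpha$. For
Feller semigroups the answer is the main result of Kolokoltsov and Shishkina
\cite[Theorem 2]{KS}. Suppose that the generators differ by at most $\omega\in(0,1)$
on a dense invariant normed subspace $B$ of $D(A)$, and that the norm of $T_t$ in
$B$ is at most $c(t)$, with $c$ continuous and non-decreasing. Then the error has
order
$$
\omega^\alpha,\qquad \bigl(\ln(1/\omega)\bigr)^{-\alpha},\qquad \omega^{\alpha/(p+1)}
$$
when $c$ is bounded, exponential, or of order $t^p$, respectively. The part of
their theorem that concerns the semigroups themselves comes from
\cite[Theorem 8.1.1]{Kbook}.

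The proof in \cite{KS} is the only one known to us. It starts from Duhamel's
formula, inserts the resulting bound $\omega\int_0^tc(s)\,ds$ into \eqref{Bal}, and
cuts the integral at a variable point $K$. For each of the three growth laws a
separate integral is then estimated and balanced against the tail.

Our main idea is to eliminate $c$ before integrating. If $\omega\tau c(\tau)\le2$,
the error of the semigroups lies below a multiple of $\min\{1,t/\tau\}$ for all $t$.
So the only integral to be computed does not involve $c$, and the three rates are
three values of $\tau^{-\alpha}$. We also dispense with Duhamel's formula. The
triangle inequality and the definition of a generator take its place, so there is
no product of semigroups to differentiate and no vector-valued derivative to
integrate.

The ingredients have precedents. The two bounds that we combine are those of
\cite{KS}, and our $\tau$ corresponds to their $K$. A majorant of the form
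$\min\{1,at\}$ was used by Mirotin \cite[Theorem 1]{Mirotin} for Bernstein functions
of generators with bounded difference; see also \cite[Chapter 13]{SSV}. There the
bound is linear in $t$ from the outset. We observe that it can be made linear for
any $c$. Estimating an error through the one-sided derivative of its norm is a
classical device of Dahlquist and Lozinskii for ordinary differential equations
\cite[Section I.10]{HNW}.

The second section treats an example in which the majorant is exact. The third
section contains the theorem and its complete proof. The fourth section, which the
proof does not use, discusses the sharpness of the rates and the role of the
assumptions.

\section{Illustrative example: a slow drift}

We first record the integral that we need. For $\tau>0$, the substitution $t=\tau s$
gives
\begin{equation}\label{ramp}
2\int_0^\infty\min\{1,t/\tau\}\,\nu(dt)
=\frac{2\alpha\,\tau^{-\alpha}}{\Gamma(1-\alpha)}
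\left(\frac1{1-\alpha}+\frac1\alpha\right)
=\kappa\,\tau^{-\alpha},\qquad \kappa:=\frac{2}{\Gamma(2-\alpha)}.
\end{equation}

Now approximate $A=0$ on the real line by $A_h=h\,d/dx$, so that $T_tf=f$ and
$T_t^hf(x)=f(x+ht)$. If $f\in C_c^1(\mathbb R)$ satisfies $|f|\le1$ and $|f'|\le1$,
then
$$
|T_t^hf(0)-T_tf(0)|=|f(ht)-f(0)|\le2\min\{1,t/\tau\},\qquad \tau=2/h .
$$
By \eqref{Bal} and \eqref{ramp}, the fractional powers differ at the origin by at
most $\kappa\tau^{-\alpha}$. This value is approached, by dominated convergence, when
$f$ tends to $\min\{x,2\}-1$ pointwise on $[0,\infty)$. The computation is familiar
from sharp Kolmogorov type inequalities for the Marchaud derivative \cite{BCPS}.

We shall see that the general case obeys the same bound, with a suitable $\tau$.

\section{Rate of convergence: a single estimate}

Let $\Omega$ be a locally compact separable metric space, and let $C_\infty(\Omega)$
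be the space of continuous functions vanishing at infinity, with the sup-norm
$\|\cdot\|$. A {\bf Feller semigroup} is a strongly continuous semigroup of positive
contractions on this space. For $h>0$ let $\Omega_h\subset\Omega$ be closed, and let
$\pi_h:C_\infty(\Omega)\to C_\infty(\Omega_h)$ be the restriction map, which is a
contraction. Throughout, $0<\alpha<1$ and $\kappa$ is given by \eqref{ramp}.

\begin{theorem}[{\cite[Theorem 2]{KS}, with explicit constants}]\label{main}
Let $T_t$ and $T_t^h$ be Feller semigroups on $C_\infty(\Omega)$ and
$C_\infty(\Omega_h)$ with generators $A$ and $A_h$. Let $B\subset D(A)$ be a subspace,
dense in $C_\infty(\Omega)$ and equipped with a norm $\|\cdot\|_B$, such that
$T_tB\subset B$ and $\pi_hB\subset D(A_h)$. Assume that for all $f\in B$
\begin{equation}\label{hyp}
\|T_tf\|_B\le c(t)\|f\|_B,\qquad \|(A_h\pi_h-\pi_hA)f\|\le\omega\|f\|_B,
\end{equation}
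where $c$ is continuous and non-decreasing on $[0,\infty)$, and
$\omega=\omega(h)\in(0,1)$ tends to $0$ as $h\to0$. Write
$$
\Delta_t=T_t^h\pi_h-\pi_hT_t,\qquad
E_h=(-A_h)^\alpha\pi_h-\pi_h(-A)^\alpha,\qquad
N(f)=\max\{\|f\|,\|f\|_B\}.
$$
Then, for every $t>0$,
\begin{enumerate}
\item $\sup_{s\le t}\|\Delta_sf\|\to0$ as $h\to0$ for all $f\in C_\infty(\Omega)$;
\item $\sup_{s\le t}\|\Delta_sf\|\le\omega\|f\|_B\int_0^tc(s)\,ds$ for all $f\in B$.
\end{enumerate}
Further, let $f\in B$ and $M\ge1$, and let $\|T_t\|_B$ denote the operator norm in $B$.
\begin{enumerate}
\setcounter{enumi}{2}
\item If $\|T_t\|_B\le Me^{mt}$ for all $t\ge0$, with $m\le0$, then
$\|E_hf\|\le\kappa\,(M/2)^\alpha\,\omega^\alpha N(f)$.
\item If $\|T_t\|_B\le Me^{mt}$ for all $t\ge0$, with $m>0$, then
$\|E_hf\|\le\kappa\,(M+m)^\alpha\bigl(\ln\frac1\omega\bigr)^{-\alpha}N(f)$.
\item If $\|T_t\|_B\le M(1+t^p)$ for all $t\ge0$, with $p>0$, then
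$\|E_hf\|\le\kappa\,M^\alpha\,\omega^{\alpha/(p+1)}N(f)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $h$ and $f\in B$, and put $r(t)=\|\Delta_tf\|$. This function is continuous,
$r(0)=0$, and $r(t)\le2\|f\|$.

{\it The semigroups.} The semigroup law gives
\begin{equation}\label{cocycle}
\Delta_{t+\delta}=T_\delta^h\Delta_t+\Delta_\delta T_t,
\end{equation}
so $r(t+\delta)-r(t)\le\|\Delta_\delta T_tf\|$. For $g=T_tf\in B$ we have
$\delta^{-1}\Delta_\delta g\to(A_h\pi_h-\pi_hA)g$ as $\delta\downarrow0$, by the
definition of the two generators. Hence \eqref{hyp} yields
$$
D^+r(t):=\limsup_{\delta\downarrow0}\frac{r(t+\delta)-r(t)}{\delta}
\le\omega\,c(t)\|f\|_B .
$$
By the mean value inequality\footnote{If $\varphi$ is continuous and
$D^+\varphi\le0$ on $[0,\infty)$, then $\varphi\le\varphi(0)$. Otherwise
$\varphi(b)>\varphi(0)+\varepsilon b$ for some $b,\varepsilon>0$, and
$D^+\varphi(s)\ge\varepsilon$ at the largest $s\in[0,b]$ with
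$\varphi(s)\le\varphi(0)+\varepsilon s$. We take
$\varphi(t)=r(t)-\omega\|f\|_B\int_0^tc(s)\,ds$.},
$r(t)\le\omega\|f\|_B\int_0^tc(s)\,ds$, which proves statement 2. Statement 1
follows, because $B$ is dense and $\|\Delta_s\|\le2$ for all $s$ and $h$.

{\it The fractional powers.} Let $\tau>0$ satisfy $\omega\tau c(\tau)\le2$. For
$t\le\tau$, statement 2 gives $r(t)\le\omega t\,c(\tau)N(f)\le2N(f)\,t/\tau$. Also
$r(t)\le2N(f)$ for every $t$. Thus $r(t)\le2N(f)\min\{1,t/\tau\}$ on $[0,\infty)$.
Since $E_hf=-\int_0^\infty\Delta_tf\,\nu(dt)$ by \eqref{Bal}, formula \eqref{ramp}
shows that
\begin{equation}\label{master}
\|E_hf\|\le\kappa\,\tau^{-\alpha}N(f)\qquad\text{whenever}\quad
\omega\tau c(\tau)\le2 .
\end{equation}
Statements 3--5 are \eqref{master} with the following choices; for statement 4 we
use $M\tau\le e^{M\tau}$.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|l}
\text{statement}&c(t)&\tau&\omega\tau c(\tau)\\ \hline
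3&M&2/(M\omega)&=2\\
4&Me^{mt}&(M+m)^{-1}\ln(1/\omega)&\le\omega e^{(M+m)\tau}=1\\
5&M(1+t^p)&M^{-1}\omega^{-1/(p+1)}&=\omega^{p/(p+1)}+M^{-p}\le2
\end{array}
$$
This completes the proof.
\end{proof}

\begin{remark}\label{reading}
Theorem \ref{main} makes explicit two conventions of \cite{KS}. First, the growth
conditions are written there for $\|T_t\|$, but the proof uses them as bounds on
$c(t)$, that is, in the norm of $B$. Second, the estimates are written there with
$\|f\|_B$ in place of $N(f)$, and their formula (31) uses $\|f\|\le\|f\|_B$. Under
this normalization $N(f)=\|f\|_B$, and statements 3--5 are those of \cite{KS}.
Examples \ref{sharp} and \ref{point} show that the theorem fails if either
convention is dropped.
\end{remark}

\begin{remark}
Estimate \eqref{master} needs no restriction on the growth of $c$. Any fixed $\tau$
is admissible for small $h$, so \eqref{hyp} alone implies $\|E_hf\|\to0$ for
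$f\in B$. The constant $\kappa$ in \eqref{master} is best possible: the second
section is the case $B=C_c^1(\mathbb R)$, $\|f\|_B=\max\{\|f\|,\|f'\|\}$, $c=1$,
$\omega=h$.
\end{remark}

\section{Sharpness of the rates and the role of the assumptions}

In this section $\Omega_h=\Omega$ and $0<h<1$.

\begin{example}\label{sharp}
Let $c(t)$ be $1$, $e^{mt}$ with $m>0$, or $(1+t)^p$ with $p>0$. The last function
is at most $2^p(1+t^p)$. Put $w(x)=c(\max\{x,0\})$, so that $w(x+t)\le c(t)w(x)$ for
$t\ge0$. On $\Omega=\mathbb R^2$ consider the Feller semigroups
$$
T_tf(x,y)=f(x-t,y),\qquad
T_t^hf(x,y)=f\Bigl(x-t,\;y+h\int_{x-t}^xw(s)\,ds\Bigr).
$$
Take $B=C_c^1(\mathbb R^2)$ with $\|f\|_B=\max\{\|f\|,\|w\,\partial_yf\|\}$. On $B$
we have $A_h-A=hw(x)\partial_y$, so \eqref{hyp} holds with $\omega=h$.

Define $K$ by $h\int_0^Kc(s)\,ds=2$. Choose $u,v\in C_c^1(\mathbb R)$ with values in
$[0,1]$ such that
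$$
u=0\ \text{on }[0,\infty),\quad u=1\ \text{on }[-2K,-K],\qquad
v(0)=1,\quad v=0\ \text{on }[2,\infty),\quad |v'|\le1 .
$$
For $f(x,y)=u(x)v(y)$ we have $N(f)=\|f\|_B=1$ and $T_tf(K,0)=u(K-t)$. On the other
hand, $T_t^hf(K,0)=0$ for all $t$: the factor $u$ vanishes when $t\le K$, and the
factor $v$ vanishes when $t\ge K$. Therefore
$$
\|E_hf\|\ge\nu([2K,3K])=\frac{2^{-\alpha}-3^{-\alpha}}{\Gamma(1-\alpha)}\,K^{-\alpha}.
$$
In the three cases $K$ equals
$$
\frac2h,\qquad \frac1m\ln\Bigl(1+\frac{2m}h\Bigr),\qquad
\Bigl(1+\frac{2(p+1)}h\Bigr)^{1/(p+1)}-1 .
$$
So the orders in statements 3--5 cannot be improved as estimates uniform in $f$.
In the exponential case the rate is only logarithmic, although $T_t$ is a
contraction in the sup-norm. Thus the growth conditions cannot be read in that norm.
\end{example}

\begin{example}\label{point}
Let $\Omega$ be a single point, $A=0$, $A_h=-\varepsilon h$ and
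$\|f\|_B=\varepsilon|f|$, where $\varepsilon>0$. Then $M=1$, $\omega=h$ and
$$
|E_hf|=(\varepsilon h)^\alpha|f|=\varepsilon^{\alpha-1}\omega^\alpha\|f\|_B .
$$
Letting $\varepsilon\to0$, we see that no bound
$C(M,\alpha)\,\omega^\alpha\|f\|_B$ can hold without a relation between the two norms.
\end{example}

\begin{remark}
A companion result \cite[Theorem 3]{KS} concerns the negative powers
$(-A)^{-\alpha}f=\Gamma(\alpha)^{-1}\int_0^\infty t^{\alpha-1}T_tf\,dt$ when
$T_\theta=0$ for some $\theta>0$. In that case \eqref{cocycle} gives
$\Delta_t=T^h_{t-\theta}\Delta_\theta$ for $t\ge\theta$. By statement 2, for $f\in B$,
$$
\|((-A_h)^{-\alpha}\pi_h-\pi_h(-A)^{-\alpha})f\|\le
\frac{\omega\|f\|_B}{\Gamma(\alpha)}
\left(\frac{\theta^\alpha}\alpha
+\int_\theta^\infty t^{\alpha-1}\|T^h_{t-\theta}\|\,dt\right)\int_0^\theta c(s)\,ds,
$$
provided that the integral in parentheses is finite. If also $T^h_\theta=0$, then
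$\Delta_t=0$ for $t\ge\theta$, this integral can be omitted, and we recover the bound
of \cite{KS}.

No decay of $T_t^h$ is assumed in \cite{KS}, but some is needed. On $\Omega=(0,1]$
let $T_tf(x)=f(x-t)$ for $x>t$ and $T_tf(x)=0$ otherwise, so that $T_1=0$. Let $B$
consist of the $C^2$ functions vanishing near $0$, with $\|f\|_B=\|f''\|$. Let
$A_h=-a_h(x)\,d/dx$, where $a_h$ is smooth, $0\le a_h\le1$, $a_h=0$ on $(0,h/2]$ and
$a_h=1$ on $[h,1]$. Then \eqref{hyp} holds with $c=1$ and $\omega=h$. However,
$T_t^hf(h/2)=f(h/2)$ for all $t$, so the integral defining $(-A_h)^{-\alpha}f$
diverges whenever $f(h/2)\ne0$.
\end{remark}

\section{Conclusion}

Under the assumptions of Theorem \ref{main}, the growth of the semigroup in $B$
enters the error bound for the fractional power through one number, a time $\tau$
with $\omega\tau c(\tau)\le2$. The error is then at most that of a drift with speed
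$2/\tau$, and the three rates of Kolokoltsov and Shishkina follow by substitution.
The proof uses neither positivity nor the structure of $C_\infty(\Omega)$. It applies
unchanged to strongly continuous contraction semigroups on Banach spaces, with
linear contractions $\pi_h$ in place of the restriction maps.

\end{document}
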